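# The Cost of Thorough Search: Tight Bounds on Information Utilization for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paulli compared simulated annealing and tabu search on the quadratic assignment problem by counting search steps, that is, evaluations of a neighbour of the current solution. His experiments favoured cursory search over thorough search. We determine how far either kind can be improved in the worst case. Our searches use pairwise swaps, learn about the instance only through exact evaluations, and have unlimited memory and computing time. For instances of size $n$ with symmetric distances, the best worst-case probability of finding an optimal solution in $M$ steps is $\min\{1,8M/n^3\}+o(1)$. For searches that evaluate the whole neighbourhood before each move, it is $1-(1-4M/n^4)^4+o(1)$ when $M\le n^4/4$. At a fixed success probability, thoroughness therefore costs asymptotically a factor between $n/2$ and $2n$. For arbitrary real data we construct one fixed sequence of $O(n^3)$ steps and $O(n^2)$ moves that determines the objective function. Both orders are optimal.

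**Keywords:** Quadratic assignment problem, tabu search, simulated annealing, search steps, black-box complexity, lower bounds.

## 1 Introduction

A local search heuristic learns about its problem by evaluating neighbours of the current solution. Simulated annealing evaluates one neighbour and decides at once whether to go there. Tabu search evaluates all $N$ neighbours before it decides. Paulli [12] called one evaluation a *search step* and used it as a common unit of information. On 15 instances of the quadratic assignment problem he found that simulated annealing takes an early lead, and that tabu search typically needs $400N$ to $800N$ steps to catch up. He concluded in favour of cursory search over thorough search.

An experiment compares two implementations. It leaves open whether a better tabu list, or any other use of memory, could remove the disadvantage of thorough search. It also leaves open how many steps the best possible search needs.

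In this paper we answer both questions in the worst case, with computation between steps free of charge. For instances of size $n$, the best search needs order $n^3$ steps and the best thorough search needs order $n^4$. For symmetric distances we find the exact limiting success probabilities. The lower bounds are short counting arguments for instances with a single flow and a single short distance. Most of the work goes into showing that no symmetric instance is asymptotically harder, even in the leading constant.

Later comparisons of the two heuristics on this problem, such as those of Battiti and Tecchiolli [1] and Paul [11], are experimental. Counting evaluations while ignoring computation is the subject of black-box complexity, and our hard instances are of the needle-in-a-haystack type used there (see e.g. [4]). We know of no earlier tight bounds of this kind for the quadratic assignment problem.

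The closest work on the constructive side concerns reconstruction. Quadratic assignment objectives span a space of dimension of order $n^4$. Their Fourier structure is described in [5] and [8], and Fourier surrogate models are fitted in [3]. Linear interpolation in this space needs order $n^4$ evaluations, even at freely chosen solutions. Low-rank recovery can exploit product structure, using random measurements [10] or explicit ones [6]. Those results do not apply directly here, because each of our measurements must be a permutation adjacent to the current one.

## 2 Comparing cursory and thorough search

### 2.1 The quadratic assignment problem

An instance consists of real $n\times n$ matrices $F$ (flows) and $D$ (distances). A solution is a permutation $\varphi$ that places facility $i$ at location $\varphi(i)$. We minimize

$$f(\varphi)=\sum_{i,k}F_{ik}D_{\varphi(i)\varphi(k)}. \tag{1}$$

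The instance is *symmetric* if $D$ is symmetric. In that case we take $F$ symmetric too, since replacing it by $(F+F^T)/2$ leaves $f$ unchanged.

The neighbour $\varphi^{ab}$ is obtained from $\varphi$ by swapping the locations of facilities $a$ and $b$. There are $N=n(n-1)/2$ neighbours. Throughout, $n$ is sufficiently large and $x_+=\max\{x,0\}$.

### 2.2 Searches

A *search* is given $n$, a starting solution and its value. By renumbering we may take the starting solution to be the identity. Two operations are available.

- A *search step* returns the exact value of a chosen neighbour of the current solution.
- A *move* replaces the current solution by a neighbour evaluated since the last move.

The search may use random choices, unlimited memory and unlimited computation. It *succeeds* if some evaluated solution is optimal, where the starting solution counts as evaluated. It can travel to any solution in fewer than $n$ steps and moves.

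A search is *thorough* if it evaluates all $N$ neighbours of the current solution before each move. The tabu search of [12] is thorough, and remains so under any change of tabu list or aspiration criterion. A search with at most $K$ moves can be carried out as a thorough search with at most $(K+1)N$ steps.

A *plan* is a starting solution together with a sequence of steps and moves fixed in advance.

### 2.3 Results

Let $P(n,M)$ be the supremum, over searches with at most $M$ steps, of the worst-case success probability on symmetric instances. Let $P_{\rm th}(n,M)$ be the same quantity for thorough searches.

**Theorem 2.1.** *Uniformly in $M$,*

$$P(n,M)=\min\Big\{1,\frac{8M}{n^3}\Big\}+O(n^{-1/3}),\qquad P_{\rm th}(n,M)=1-\Big(1-\frac{4M}{n^4}\Big)_+^4+O(n^{-1/3}).$$

*The upper bounds on these probabilities hold already for 0/1 flows and metric distances, even if a solution within any prescribed factor of the optimum counts as a success.*

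The next theorem drops symmetry and covers the intermediate degrees of thoroughness.

**Theorem 2.2.** *There is a plan with $O(n^3)$ steps and $O(n^2)$ moves such that any two real instances which agree on its evaluated solutions have the same objective function.*

*For $1\le q\le N$, the best search that spends at least $q$ steps on each move needs $\Theta(n^3+qn^2)$ steps to succeed on all real instances. This holds for deterministic searches, and for randomized searches with any fixed positive success probability.*

Many of the instances in [12] have rectangular distances on a grid. These need fewer steps, but the gap has the same order.

**Theorem 2.3.** *Let $D$ be the rectangular distance matrix of a known $n_1\times n_2$ grid with $n_1n_2=n$. The best deterministic search that succeeds for all nonnegative flows needs $\Theta(n^2)$ steps. The best deterministic thorough search needs $\Theta(n^3)$.*

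| Instances | Requirement | Best search | Best thorough search |
|---|---|---|---|
| Grid distances | deterministic | $\Theta(n^2)$ | $\Theta(n^3)$ |
| Symmetric distances | fixed probability $p\in(0,1)$ | $\sim pn^3/8$ | $\sim(1-(1-p)^{1/4})\,n^4/4$ |
| Arbitrary real data | deterministic or randomized | $\Theta(n^3)$ | $\Theta(n^4)$ |

Table 1: Search steps needed in the worst case.

In the middle row the ratio is asymptotic to $2n(1-(1-p)^{1/4})/p$, which lies between $n/2$ and $2n$.

## 3 Lower bounds

A *cell* is a pair (facility, location), so a solution is a set of $n$ cells. A *rectangle* is a set of four cells $\{i,k\}\times\{j,l\}$. There are $N^2$ rectangles. Each has two *diagonals*, $\{(i,j),(k,l)\}$ and $\{(i,l),(k,j)\}$. A solution *covers* a rectangle if it contains one of its diagonals. A plan covers a rectangle if one of its evaluated solutions does.

**Lemma 3.1.** *Each step of a plan increases the fraction of covered rectangles by at most $8/n^3$. A plan with at most $K$ moves covers a fraction of at most $1-(1-2K/n^2)_+^4+6/n$.*

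*Proof.* A solution covers one rectangle for each pair of facilities. For $\varphi$ and $\varphi^{ab}$ these rectangles differ only when the pair contains exactly one of $a,b$. A step therefore adds at most $2(n-2)$ rectangles, and $2(n-2)/N^2\le 8/n^3$.

Call a cell *held* if it belongs to the current solution at some time. At most $n+2K$ cells are held. Every covered rectangle has a held corner. Indeed, a neighbour has only two cells outside the current solution, and if these form a diagonal, then the other diagonal lies in the current solution.

Let $\gamma$ be the fraction of cells that are not held. We use the standard count of four-cycles [9]. By two applications of the Cauchy–Schwarz inequality, at least $\gamma^4n^4$ tuples $(i,k,j,l)$ have no held cell in $\{i,k\}\times\{j,l\}$. At most $2n^3$ tuples have $i=k$ or $j=l$, and each rectangle corresponds to four tuples. Since $4N^2\le n^4$, the uncovered fraction is at least

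$$\gamma^4-2/n\ \ge\ (1-2K/n^2)_+^4-6/n.\qquad\square$$

**Proposition 3.2.** *Let $\rho\ge1$. For every search with at most $M$ steps and $K$ moves there is an instance with 0/1 flows and metric distances on which the probability of evaluating a solution within a factor $\rho$ of the optimum is at most*

$$\min\Big\{\frac{8M}{n^3}+\frac1N,\ \ 1-\Big(1-\frac{2K}{n^2}\Big)_+^4+\frac6n\Big\}.$$

*Proof.* For a rectangle $R=\{i,k\}\times\{j,l\}$, let $F_{ik}=F_{ki}=1$ be the only nonzero flows. Let $j$ and $l$ be at distance 1, and all other pairs of distinct locations at distance $\rho+1$. A solution has value 2 if it covers $R$, and $2(\rho+1)$ otherwise.

Fix the random choices of the search and answer $2(\rho+1)$ to every evaluation. This produces a plan. On the instance for $R$, the search follows this plan until it covers $R$. Hence it finds an acceptable solution exactly when the plan covers $R$.

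The starting solution covers a fraction $1/N$ of the rectangles. Lemma 3.1 now gives the stated bound for a uniformly random $R$. Averaging over the random choices of the search, we find one $R$ for which the bound holds. $\square$

## 4 Two plans

Both bounds of Lemma 3.1 can be attained asymptotically. For the first, we must avoid covering a rectangle once from each of its four corners.

**Lemma 4.1.** *For every $M$, some plan with at most $M$ steps covers a fraction of at least $\min\{1,8M/n^3\}-O(n^{-1/3})$.*

*Proof.* Put $t=\lfloor n^{1/3}\rfloor$, $m=8t+1$ and $s=\lfloor n/m\rfloor$. Form $m$ groups of $s$ facilities and $m$ groups of $s$ locations, both indexed by $\mathbb Z_m$. The remaining facilities stay fixed at the remaining locations. *Block* $(I,J)$ consists of the cells with facility in group $I$ and location in group $J$.

Define $E\subset\mathbb Z_m^2$ as follows. For $1\le x,y\le4t$, include

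$$(x,y),\quad(x,-y),\quad(-x,y)\quad\text{or}\quad(-x,-y)$$

according as $x+y\equiv0,1,2$ or $3\pmod4$. Every nonzero residue occurs $2t$ times in each coordinate of $E$.

Let $G_{IJ}$ be the union of the blocks $(I,J)+e$ for $e\in E$. It is a $2ts$-regular bipartite graph between the grouped facilities outside group $I$ and the grouped locations outside group $J$. By König's theorem it is a union of $2ts$ perfect matchings.

For every block $(I,J)$ and each of these matchings, complete the matching by a bijection from group $I$ to group $J$. Travel to the resulting solution and evaluate all swaps within group $I$. In this way every cell of block $(I,J)$ occurs in an evaluated solution together with every cell of $G_{IJ}$.

Consider a rectangle whose facilities lie in two different groups and whose locations do too. The block differences from its four corners to the opposite corners have the form $(\pm x,\pm y)$, with all four choices of signs. One of them lies in $E$, so the rectangle is covered. The plan thus covers a fraction $1-O(n^{-1/3})$. Its number of steps is at most

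$$m^2\cdot2ts\cdot\Big(\frac{s^2}{2}+n\Big)\le\frac{n^3}{8}+\frac{m^2n^2}{4}=\frac{n^3}{8}+O(n^{8/3}).$$

Stop this plan after $M$ steps. By Lemma 3.1, each omitted step loses a fraction of at most $8/n^3$. $\square$

**Lemma 4.2.** *For every $K$, some plan with at most $K$ moves covers a fraction of at least $1-(1-2K/n^2)_+^4-O(1/n)$.*

*Proof.* Put $m=\lfloor n/2\rfloor$. Identify $2m$ facilities and $2m$ locations with the dihedral group of order $2m$. If $n$ is odd, the last facility stays at the last location. Give the cell $(i,j)$ the colour $ji^{-1}$. The cells of colour $\gamma$ form the solution $\varphi_\gamma(i)=\gamma i$.

If one of $\gamma,\delta$ is a rotation and the other a reflection, then $\gamma^{-1}\delta$ has order two. Hence $m$ disjoint swaps lead from $\varphi_\gamma$ to $\varphi_\delta$.

Choose $s=\min\{m,\lfloor K/n\rfloor\}$ distinct rotations and $s$ distinct reflections at random. Visit the corresponding solutions, alternating between rotations and reflections, and evaluate the whole neighbourhood of each. This takes at most $2sm\le K$ moves.

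If a rectangle has a corner of a chosen colour, at most one swap brings in the opposite corner while keeping the first. So the rectangle is covered. All but a fraction $O(1/n)$ of the rectangles have four distinct colours. The probability that none of the four is chosen is

$$(1-s/m)^4+O(1/n)=(1-2K/n^2)_+^4+O(1/n).$$

Some choice does at least as well as the average. $\square$

## 5 From rectangles to all symmetric instances

We now turn any plan that covers many rectangles into a search that is almost as successful on every symmetric instance. The search fits a linear model and then looks for a solution where the model is wrong. One such solution will be enough to learn the whole objective function cheaply.

### 5.1 Learning from one error

For distinct indices $a,b,c,d$, put

$$F[ab,cd]=F_{ac}-F_{ad}-F_{bc}+F_{bd},$$

and similarly for $D$. For six distinct indices,

$$F[ab,cd]=F[au,cv]-F[au,dv]-F[bu,cv]+F[bu,dv]. \tag{2}$$

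Two disjoint swaps at $\varphi$ generate a *square* of four solutions. For a symmetric instance its *second difference* is

$$f(\varphi)-f(\varphi^{ab})-f(\varphi^{cd})+f(\varphi^{ab,cd})=2\,F[ab,cd]\,D[\varphi(a)\varphi(b),\varphi(c)\varphi(d)]. \tag{3}$$

This follows from (1), since only terms linking $\{a,b\}$ with $\{c,d\}$ survive. It is the identity behind Taillard's fast neighbourhood update [14]. A square with nonzero second difference is called a *witness*.

A function is *linear* if it has the form $\text{const}+\sum_iC_{i\varphi(i)}$. An *exchange* $(a,b;j,l)$ applies to the solutions with $a$ at $j$ and $b$ at $l$. Its *increment* at such a solution is $f(\varphi)-f(\varphi^{ab})$. For a linear function the increment depends only on the exchange, and all second differences vanish.

For $i,j<n$, let $w_{ij}$ be the increment of the exchange $(i,n;j,n)$ at a fixed reference solution $\varphi_{ij}$, specified in the proof of Lemma 5.2. Put $w_{ij}=0$ if $i=n$ or $j=n$. The *linear model* of $f$ is

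$$h(\varphi)=\text{const}+\sum_iw_{i\varphi(i)},$$

with the constant chosen so that $h=f$ at the starting solution. We write $g=f-h$. By construction, $(i,n;j,n)$ has $g$-increment zero at $\varphi_{ij}$.

Instances with a linear objective have been characterized by Punnen and Kabadi [13]. We need a version that works with evaluations alone.

**Lemma 5.1.** *Let $f$ be a linear combination of objective functions of symmetric instances. If $f\ne h$, then $f$ has a witness. Given $h$ and a solution where $f\ne h$, a witness can be found in $O(n)$ steps.*

*Proof.* Walk from the given solution to the starting solution, where $g=0$. On the way we find an exchange $\xi=(a,b;j,l)$ and a solution at which its $g$-increment is nonzero.

Choose three-element sets $A\supseteq\{a,b,n\}$ of facilities and $L\supseteq\{j,l,n\}$ of locations. Fix an assignment of the other facilities to the other locations, and evaluate its six completions.

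On these six solutions $f$ is linear. It suffices to check this for one instance. The off-diagonal entries of a symmetric $3\times3$ matrix can be written as $F_{ik}=\alpha_i+\alpha_k$, so

$$\sum_{i,k\in A,\ i\ne k}F_{ik}D_{\varphi(i)\varphi(k)}=2\sum_{i\in A}\alpha_i\sum_{r\in L\setminus\{\varphi(i)\}}D_{\varphi(i)r}.$$

All other terms of (1) involve at most one facility of $A$.

Thus $g=\text{const}+\sum_{i\in A}C_{i\varphi(i)}$ on the six solutions. After subtracting row and column constants, we may assume that row $n$ and column $n$ of $C$ vanish. If some $C_{ir}\ne0$, then $(i,n;r,n)$ has a nonzero $g$-increment here, but zero $g$-increment at $\varphi_{ir}$. If $C=0$, then $\xi$ has zero $g$-increment here, but a nonzero one at the solution found earlier.

In either case, one exchange has different increments at two known solutions. Join them by fewer than $n$ swaps that avoid the two facilities of the exchange, and measure the increment after each swap. Two consecutive increments differ, and their four solutions form a witness. $\square$

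**Lemma 5.2.** *The model $h$ can be found in $O(n^2)$ steps and $O(n)$ moves. Given $h$ and a witness for a symmetric instance, a further $O(n^2)$ steps and $O(n)$ moves determine $f$ at every solution.*

*Proof.* For each $j<n$, use $O(1)$ moves to visit a solution $\varphi$ with facility 1 at $j$ and facility $n$ at $n$, and then $\varphi^{1n}$. At both solutions, evaluate the swap of 1 and $i$ for every $1<i<n$. The two neighbours obtained for a given $i$ differ by the exchange $(i,n;j,n)$. This gives all $w_{ij}$, with $\varphi_{1j}=\varphi$ and $\varphi_{ij}=\varphi^{1i}$. These solutions are chosen independently of the instance.

Now let the witness have facilities $a,b,c,d$ at locations $a',b',c',d'$. Put $\alpha=F[ab,cd]$ and $\beta=D[a'b',c'd']$. We know the number $2\alpha\beta\ne0$.

Take any distinct $i,u,v$ with $u,v\le6$, and any further facility $z$. Place $i,u,z,v$ at $a',b',c',d'$, and visit the square generated by the swaps $iu$ and $zv$. At each of its four solutions, evaluate the swap of $z$ with every $k\notin\{i,u,z,v\}$. For a given $k$, these four neighbours form a square with $k$ in the role of $z$. By (3) we obtain $2\beta F[iu,kv]$ for every $k\notin\{i,u,v\}$.

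There are $O(n)$ triples $(i,u,v)$, each costing $O(1)$ moves and $O(n)$ steps. Any four indices miss at least two of $1,\dots,6$, so (2) gives all the numbers $2\beta F[\cdot,\cdot]$.

Interchanging the roles of facilities and locations gives all the numbers $2\alpha D[\cdot,\cdot]$ at the same cost. Multiplying and dividing by $2\alpha\beta$, we obtain every second difference of $f$.

If two symmetric instances give the same answers, the difference of their objective functions has linear model zero and no witness. By Lemma 5.1 it is zero. $\square$

### 5.2 Where the errors are

The errors of the model may be rare. The next lemma shows that they are then almost certain on both diagonals of some rectangle. Its proof uses self-correction in the manner of Blum, Luby and Rubinfeld [2]. Put $\varepsilon=n^{-1/2}$.

**Lemma 5.3.** *Suppose that the instance is symmetric and $g$ is not identically zero. For a uniformly random solution $\varphi$, at least one of the following holds.*

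*(a) Some cell $x$ has $\Pr[g(\varphi)\ne0\mid x\in\varphi]>\varepsilon$.*

*(b) Some rectangle has $\Pr[g(\varphi)\ne0\mid x,y\in\varphi]\ge1-O(\varepsilon)$ for both of its diagonals $\{x,y\}$. The implied constant is absolute.*

*Proof.* Suppose that (a) fails. By averaging, also $\Pr[g(\varphi)\ne0]\le\varepsilon$.

Let $p_{ik}$ be the probability that $F[iu,kv]\ne0$ for random distinct $u,v\notin\{i,k\}$. Define $q_{jl}$ in the same way from $D$. Symmetry gives $q_{jl}=q_{lj}$.

By Lemma 5.1 there is a witness, so some $F[ab,cd]$ is nonzero. For all distinct $u,v$ outside these four indices, one of the four terms in (2) is nonzero. Hence some $p_{ik}\ge1/4-O(1/n)$. Likewise some $q_{jl}\ge1/4-O(1/n)$. We show that $\{i,k\}\times\{j,l\}$ satisfies (b).

Let $\varphi$ be uniform among the solutions with $i$ at $j$ and $k$ at $l$. Independently choose random distinct $u,v,u',v'\notin\{i,k\}$. Since $h$ is linear,

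$$Z:=g(\varphi)-g(\varphi^{iu})-g(\varphi^{kv})+g(\varphi^{iu,kv})=2F[iu,kv]\,D[j\,\varphi(u),\,l\,\varphi(v)]. \tag{4}$$

The pairs $(u,v)$ and $(\varphi(u),\varphi(v))$ are independent and uniform. Therefore

$$z:=\Pr[Z\ne0]=p_{ik}q_{jl}\ge1/17.$$

The other three solutions in (4) have the following distributions.

- $\varphi^{iu}$ is uniform among the solutions with $k$ at $l$ and $i$ not at $j$.
- $\varphi^{kv}$ is uniform among the solutions with $i$ at $j$ and $k$ not at $l$.
- $\varphi^{iu,kv}$ is uniform among the solutions with neither $i$ nor $k$ in $\{j,l\}$.

In each case the swaps can be undone in exactly one way, which gives uniformity. The three sets form a fraction $1-O(1/n)$ of, respectively, the solutions containing $(k,l)$, the solutions containing $(i,j)$, and all solutions. So $g$ is nonzero at each of the three with probability at most $\varepsilon(1+O(1/n))$, and

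$$\Pr[g(\varphi)\ne Z]\le4\varepsilon. \tag{5}$$

Define $Z'$ using $u',v'$ in place of $u,v$. It also satisfies (5), so $\Pr[Z\ne Z']\le8\varepsilon$.

By (4), $Z$ depends only on $(u,v,\varphi(u),\varphi(v))$, and $Z'$ only on the corresponding tuple for $u',v'$. These tuples are distributed as two independent copies conditioned to share no facility and no location. That event has probability $1-O(1/n)$. For independent copies, exactly one of $Z,Z'$ is nonzero with probability $2z(1-z)$. Hence

$$2z(1-z)\le8\varepsilon+O(1/n).$$

As $z\ge1/17$, we get $z\ge1-O(\varepsilon)$. Now (5) proves the claim for the first diagonal. Since $q_{lj}=q_{jl}$, the same argument applies to the second. $\square$

### 5.3 The search

**Proposition 5.4.** *Suppose that a plan with $M$ steps and $K$ moves covers a fraction $p$ of the rectangles. Then some search with at most $M+O(n^{5/2}\log n)$ steps and $K+O(n^{3/2}\log n)$ moves succeeds on every symmetric instance with probability at least $p-O(n^{-1/2})$.*

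*Proof.* The search has four phases.

1. Find the linear model $h$.
2. Travel to $\lceil\sqrt n\ln n\rceil$ independent uniformly random solutions, and evaluate the whole neighbourhood of each.
3. Choose independent uniformly random permutations $\sigma,\tau$, and replace every solution $\psi$ of the plan by $\tau\psi\sigma$. Travel to the start of this renumbered plan and carry it out.
4. If an evaluated solution has $f\ne h$, determine $f$ by Lemmas 5.1 and 5.2, and travel to a minimizer of $f$. Otherwise travel to a minimizer of $h$.

The numbers of steps and moves are as stated. The search succeeds if $g$ is identically zero, and also if it evaluates a solution with $g\ne0$. It remains to treat the two cases of Lemma 5.3.

In case (a), let $x=(i,j)$. Take a uniformly random solution and swap facility $i$ into location $j$, unless it is already there. The result is uniform among the solutions containing $x$. Phase 2 therefore misses all errors with probability at most $(1-\varepsilon)^{\sqrt n\ln n}\le1/n$.

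In case (b), let $R=\{i,k\}\times\{j,l\}$ be the rectangle. The solution $\tau\psi\sigma$ covers $R$ exactly when $\psi$ covers

$$R'=\{\sigma(i),\sigma(k)\}\times\{\tau^{-1}(j),\tau^{-1}(l)\}.$$

This rectangle is uniformly random, so the plan covers it with probability $p$. Condition on values of $\sigma(i),\sigma(k),\tau^{-1}(j),\tau^{-1}(l)$ for which it does, and let $\psi$ be the first solution of the plan that covers $R'$. Then $\tau\psi\sigma$ is uniform among the solutions containing one particular diagonal of $R$. It has $g\ne0$ with probability $1-O(\varepsilon)$. $\square$

*Proof of Theorem 2.1.* The upper bounds follow from Proposition 3.2, since a thorough search makes at most $M/N$ moves.

For the lower bound on $P$, reserve $O(n^{5/2}\log n)$ of the $M$ steps. Apply Proposition 5.4 to the plan of Lemma 4.1 for the remaining steps.

For $P_{\rm th}$, we can afford $\lfloor M/N\rfloor-1$ moves. Reserve $O(n^{3/2}\log n)$ of them, apply Proposition 5.4 to the plan of Lemma 4.2 for the remaining moves, and make the search thorough.

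In each case the reserve changes the probability by $O(n^{-1/2}\log n)$. If the budget is smaller than the reserve, the claimed lower bound is trivial. $\square$

## 6 Arbitrary flows and distances

For Theorem 2.2 we first treat linear assignment costs of low rank. The proof follows the idea of Forbes and Shpilka [6] of restricting a bivariate polynomial to a few curves. Their curves give weighted sums of matrix entries. We use the curves $y=x^e$, which give unweighted line sums as in discrete tomography [7], because these sums can be measured with permutations.

**Lemma 6.1.** *For fixed $r$ there is a set $H$ of $O(m)$ permutations of $\{1,\dots,m\}$ with the following property. If $C$ is an $m\times m$ matrix of rank at most $r$ and $\sum_kC_{k\sigma(k)}$ is constant for $\sigma\in H$, then it is constant for all $\sigma$.*

*Proof.* A *line* of a matrix is a set of positions $(\mu,\nu)$ with $\mu+e\nu$ constant, where $e\in\{1,\dots,r\}$. We claim that a matrix $X$ of rank at most $r$ is zero if all its line sums are zero.

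Suppose that its rank is $s\ge1$. Using an echelon basis of the row space, write

$$\sum_{\mu,\nu}X_{\mu\nu}x^\mu y^\nu=\sum_{t=1}^sA_t(x)B_t(y),\qquad\deg B_1<\dots<\deg B_s.$$

The coefficients obtained by substituting $y=x^e$ are line sums. Hence $\sum_tA_t(x)B_t(x^e)=0$ for $e=1,\dots,s$. In the expansion of $\det(B_t(x^e))_{e,t}$, the term for a permutation $\pi$ has degree $\sum_ee\deg B_{\pi(e)}$. By the rearrangement inequality, only the identity attains the largest degree. The determinant is therefore nonzero, and all $A_t$ vanish. This contradiction proves the claim.

Now put

$$Y_{kl}=C_{kl}-C_{k+1,l}-C_{k,l+1}+C_{k+1,l+1},\qquad1\le k,l<m.$$

This matrix has rank at most $r$. Split it into four submatrices according to the parities of $k$ and $l$. Together they have $O(m)$ nonempty lines.

On any one of these lines the pairs $\{k,k+1\}$ are disjoint, and so are the pairs $\{l,l+1\}$. Put into $H$ a permutation that maps $k$ to $l$ and $k+1$ to $l+1$ for every entry $Y_{kl}$ on the line. Also put in the permutation obtained by swapping all these pairs. The difference of their costs is the line sum.

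If the cost is constant on $H$, the claim gives $Y=0$. Then $C_{kl}=\alpha_k+\beta_l$ for suitable numbers $\alpha_k,\beta_l$, and all permutations have the same cost. $\square$

*Proof of Theorem 2.2.* Take $H$ for $m=n-2$ and $r=4$. Extend each $\sigma\in H$ in both possible ways to a permutation of $\{1,\dots,n\}$, and call the results *bases*. For $a<n$, let $\tau_a$ be the transposition of facilities $a$ and $n-1$, with $\tau_{n-1}$ the identity.

The plan travels to each base $\varphi$ and visits all the solutions $\varphi\tau_a$, returning to $\varphi$ in between. At each of them it evaluates all swaps that involve location $n-1$ or location $n$. There are $O(n)$ bases, so the plan has $O(n^2)$ moves and $O(n^3)$ steps.

Let $g$ now be the difference of two objective functions that agree on all evaluated solutions. For one instance, the increment of an exchange $(a,b;j,l)$ is a linear function of the assignment of the other $n-2$ facilities. The cost of placing $k$ at $t$ is

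$$(F_{ak}-F_{bk})(D_{jt}-D_{lt})+(F_{ka}-F_{kb})(D_{tj}-D_{tl}).$$

This cost matrix has rank at most two. The corresponding matrix for $g$ has rank at most four.

Let $\{l,l'\}=\{n-1,n\}$, and fix $a<n$ and $j\ne l$. Let $\kappa$ transpose the locations $j$ and $l'$, with $\kappa$ the identity if $j=l'$. For $\sigma\in H$, let $\varphi$ be its extension with facility $n$ at $l$, and let $\bar\varphi$ be the other extension.

The plan evaluates both $\kappa\varphi\tau_a$ and $\kappa\bar\varphi\tau_a$. These differ by the exchange $(a,n;j,l)$, and they place the other facilities according to $\kappa\sigma\tau_a$. As $\sigma$ varies, these placements form a renumbered copy of $H$. The $g$-increment is zero on this copy, so by Lemma 6.1 it is zero wherever the exchange applies.

Thus $g$ is unchanged whenever facility $n$ is swapped into or out of location $n-1$ or $n$. Such swaps connect all solutions. Indeed, at most one swap brings facility $n$ to location $n$. Sending it through the locations $n\to j\to n-1\to n$, where $j\le n-2$, then interchanges the facilities at $j$ and $n-1$. These interchanges generate all arrangements of the other facilities. Hence $g$ is constant, and so it is zero.

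After carrying out the plan, a search can travel to an optimal solution. Adding at most $q$ steps to each move gives the upper bound $O(n^3+qn^2)$. Conversely, a search with $M$ steps that spends at least $q$ on each move makes at most $M/q$ moves. For a fixed positive success probability, Proposition 3.2 gives $M=\Omega(n^3)$ and $M/q=\Omega(n^2)$. $\square$

## 7 Grid distances

*Proof of Theorem 2.3.* For $n\ge10$ the grid contains four consecutive points $j_1,j_2,j_3,j_4$ on a line, and $D[j_1j_3,j_2j_4]=-2$. Find $h$, and measure all $F[\cdot,\cdot]$ at these four locations as in Lemma 5.2. If they all vanish, there is no witness and $f=h$ by Lemma 5.1. Otherwise we have a witness, and Lemma 5.2 determines $f$. Together with the travel to an optimum, this takes $O(n^2)$ steps and $O(n)$ moves. Both upper bounds follow.

For the first lower bound, run a deterministic search with all flows equal to 1, so that the objective is constant. Suppose that it evaluates fewer than $\binom{n-2}{2}$ solutions. The symmetric matrices with zero diagonal and zero first two rows form a space of dimension $\binom{n-2}{2}$. Some nonzero $F'$ in this space therefore has objective value zero at every evaluated solution.

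Some $F'[i1,k2]=F'_{ik}$ is nonzero, so by (3) the objective of $F'$ is not constant. After a change of sign, it takes a negative value. Adding a small positive multiple of $F'$ to the flows keeps them nonnegative and leaves all answers unchanged. No evaluated solution is optimal for the new flows.

For the second lower bound, take a permutation $\pi$. Put $F_{ik}=1$ if $\pi(i)$ and $\pi(k)$ are adjacent in the grid, and $F_{ik}=0$ otherwise. The optimal solutions are the compositions of $\pi$ with the at most eight automorphisms of the grid. So each solution is optimal for at most eight choices of $\pi$.

A search with at most $K$ moves can evaluate only solutions within $K+1$ swaps of the start. There are at most $(N+1)^{K+1}$ of these. Success for every $\pi$ requires $8(N+1)^{K+1}\ge n!$, and hence $K\ge(1/2-o(1))n$. A thorough search spends $N$ steps on each move. $\square$

## 8 Final remarks and future extensions

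We have shown that, in the worst case, the disadvantage of thorough search is a factor of order $n$ in search steps. No choice of tabu list or aspiration criterion can remove it. By Theorem 2.2 the loss begins when more than order $n$ steps are spent on each move.

These results concern information only. The searches that attain the bounds solve a quadratic assignment problem internally, and we do not claim that simulated annealing or tabu search comes close to them. Nor do the bounds predict behaviour on particular benchmark instances.

The cost of a step also depends on the implementation. A single neighbour takes $O(n)$ arithmetic operations, whereas Taillard's update [14] gives a whole neighbourhood in $O(n^2)$. The saving per step is thus of the same order as the loss in the number of steps found here.

The exact constants remain open for asymmetric instances and for deterministic searches. It would also be useful to know how the bounds change when evaluations are noisy, or when a search is limited to the small memory used by the two heuristics.
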